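\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\speap}{\textsc{Speap}}
\newcommand{\sched}{\textsc{Schedule}}
\newcommand{\probe}{\textsc{Probe}}
\newcommand{\ins}{\textsc{Insert}}
\newcommand{\del}{\textsc{DeleteMin}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\lev}{\mathit{level}}

\title{Speap: A Speculative Distributed Priority Queue\\ for Long Chains of Dependent Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client of a priority queue (a \emph{heap}) usually inspects the element it has removed before it decides what to do next. We show that such dependent operations need not cost a round of communication each. Every node of a static, fault-free de Bruijn network with $n$ nodes submits a \emph{job}: an arbitrary program that adaptively issues up to $L$ \ins{} and \del{} operations. We assume that jobs can be rolled back and report only at their end, and that $L$ and the number of priorities are polynomial in $n$. Our deterministic protocol \speap{} completes all jobs in $O(\log^7 n)$ rounds, with $O(\log n)$ bit messages and congestion $O(L)$. The outcome is that of one exact heap, under an interleaving that the protocol chooses and that respects the real-time order of jobs. In particular, dependent operations take $O(1)$ amortized rounds with constant degree and polylogarithmic congestion.

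The same is impossible for closely related objects. For protocols that, like ours, run each job at its own node and treat stored values as opaque tokens, a hash table needs $\Omega(\min\{n,L^{1/2}\})$ rounds and a pair of heaps needs $\Omega(\min\{n,L^{1/3}\})$ rounds, whatever the bandwidth.
\end{abstract}

\section{Introduction}

Distributed data structures achieve high throughput by batching. The heaps \textsc{Skeap} and \textsc{Seap} of Feldmann and Scheideler~\cite{FS19} let each of $n$ nodes buffer many requests, and then serve all buffers together in $O(\log n)$ rounds w.h.p. This helps when a node can state its requests in advance. Many users of a heap cannot. A worker in a scheduler or in a best-first search removes a task, examines it, and only then knows which tasks to insert and whether to ask for another one. Its buffer ends at its next \del{}.

Suppose that every node has a program with $L$ such dependent operations. We can advance all programs in lockstep, which takes $L$ round trips, or run them one after another, which takes $n$. Both costs look unavoidable, because any \ins{} can change the result of the next \del{} of any other node, and with it the whole future of that node. Feldmann and Scheideler ask whether a scalable heap can serve \del{} in constant time, and argue that this would call for degree $\Omega(\sqrt n)$.

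We show that, for polynomially many priorities and polynomial $L$, \emph{all} operations of \emph{all} programs can be completed in a polylogarithmic number of rounds on a network of constant degree. The heap is not relaxed, and nothing is assumed about how operations depend on earlier results. We use two freedoms. A node may simulate its own program and roll it back, and the protocol may decide how concurrent programs interleave. In particular it may delay one program while others proceed, as an asynchronous scheduler may do with the clients of a centralized heap.

\subsection{Model}\label{sec:model}

We use the message passing model of~\cite{FS19} with a fixed set of $n\ge2$ nodes that do not fail. The nodes are numbered and form an undirected de Bruijn network, which has degree at most $4$. We take $n$ to be a power of two; otherwise some nodes simulate a second, idle node. Messages may be delayed and reordered, but each is delivered exactly once. Correctness must hold in this asynchronous setting.

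Time is measured in synchronous \emph{rounds}, and local computation is free. The \emph{congestion} is the largest number of messages that a node sends or receives in a round. As in~\cite{FS19}, priorities come from $\{1,\dots,n^q\}$ for a constant $q$, an element has $O(\log n)$ bits, and the total number of operations is polynomial in $n$. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $n$. Logarithms are to base $2$.

\subsection{Basic Notation}

Ties between priorities are broken by the number of the inserting node and the serial number of the \ins{} at that node. Each element thus has its own integer \emph{key} in $\{1,\dots,U\}$, where $U$ is a power of two and polynomial in $n$. We compare elements with each other, and with integers, by their keys.

A \emph{history} is a sequence of operations together with their results. It is \emph{legal from} a set $H$ if a sequential heap with initial contents $H$ gives these results. So every \del{} returns the smallest element present, or $\bot$ if there is none.

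\begin{definition}[Job]
A \emph{job of length $\ell$} is a deterministic program at a node that, whatever results it receives, issues at most $\ell$ heap operations and then terminates with an output. Each operation may depend on private data and on all earlier results. The node knows $\ell$ and can save and restore the state of the job. The only external effect of the job is its output, which the node \emph{reports} once it is final.
\end{definition}

Randomized programs are covered by fixing their random bits. A single request is a job of length $1$.

\begin{definition}\label{def:lin}
A protocol is \emph{linearizable for jobs} if at any time there is a legal history with the following properties.
\begin{enumerate}
\item[(1)] It is an interleaving of complete executions of submitted jobs. It includes every job that has reported, with the output that was reported.
\item[(2)] For jobs $J,J'$ in the history, all operations of $J$ precede all operations of $J'$ if $J$ reported before $J'$ was submitted, or if the same node submitted $J$ before $J'$.
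\end{enumerate}
\end{definition}

For jobs of length $1$ this is linearizability~\cite{HW90}, with the order of pipelined requests preserved. It implies the sequential consistency and heap consistency of~\cite{FS19}.

\subsection{Related Work}

The closest work is~\cite{FS19}, which extends the distributed queue \textsc{Skueue}~\cite{FSS18}. If nodes inject up to $\Lambda$ requests per round, both heaps of~\cite{FS19} have congestion $\widetilde O(\Lambda)$. \textsc{Skeap} is sequentially consistent, but has constantly many priorities and messages that grow with $\Lambda$. \textsc{Seap} has polynomially many priorities and short messages, but does not preserve the order of a node's requests. Unlike our protocol, both have logarithmic latency and let nodes join and leave.

Parallel heaps that process batches were given by Pinotti and Pucci~\cite{PP91}, Deo and Prasad~\cite{DP92} and Sanders~\cite{San98}. We use the first two for storage. Atallah, Goodrich and Kosaraju~\cite{AGK94} evaluate a given sequence of insertions and minimum deletions in polylogarithmic parallel time. So polylogarithmic time is not new for jobs whose operations are known in advance. In all these works the operations of a batch are part of the input. We know of no earlier polylogarithmic bound for operations that are determined by the results of the same batch.

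Attiya and Welch~\cite{AW94} show that removing an element from a sequentially consistent queue or stack takes a message delay in the worst case. Our bounds do not conflict with theirs, because results inside a job are provisional until the job reports. A common way to avoid the delay is to relax the data type. Examples are the local heaps of Karp and Zhang~\cite{KZ93}, the $k$-LSM~\cite{WGTT15}, MultiQueues~\cite{WS25}, and the relaxed message passing queues of Baldwin et al.~\cite{BHBT25}, which have small amortized delay. There a deletion need not return the first element.

Two earlier ideas enter our protocol. Speculation that is committed up to a global threshold goes back to Jefferson's Time Warp~\cite{Jef85}. In Time Warp the event order is prescribed, and a late event can force a rollback. We instead give such an element to a different job. Second, Sezgin~\cite{Sez15} observed that sequentially consistent pools, queues and stacks can largely dispense with synchronization; see also~\cite{HHH15}. Lemma~\ref{lem:tails} is a version of this observation for heaps. It does not suffice for Definition~\ref{def:lin}, under which jobs compete for the elements that earlier jobs have left behind.

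\subsection{Our Contributions}

All upper bounds are for the model of Section~\ref{sec:model}, with $L$ and $\Lambda$ polynomial in $n$.

\begin{enumerate}
\item We give a procedure \sched{} (Section~\ref{sec:sched}) that completes $n$ jobs of length $L$ while handing out elements only $O(\log^2U\,\log^2(2L)\,\log n)$ times. It rests on two lemmas for merging executions on private heaps (Section~\ref{sec:merge}).

\item We use it to build \speap{} (Section~\ref{sec:speap}), a deterministic distributed heap that is linearizable for jobs. A batch of $L$ dependent operations per node takes $O(\log^5 n\,\log^2(2L))$ rounds, with congestion $O(L)$ and $O(\log n)$ bit messages.

\item Every node can therefore sustain $\Lambda\ge1$ dependent operations per round, with congestion $\widetilde O(\Lambda)$ and latency $O(\log^7 n)$. This bears on both closing questions of~\cite{FS19}. Constant time per \del{} is possible with constant degree, in the amortized sense and for programs that can be rolled back. Sequential consistency is possible with the priorities, message size and congestion bound of \textsc{Seap}, at polylogarithmic latency.

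\item We show that a hash table and a pair of heaps can force chains of dependencies between nodes of length $\Omega(\min\{n,L^{1/2}\})$ and $\Omega(\min\{n,L^{1/3}\})$, under \emph{every} interleaving (Section~\ref{sec:lower}). These are round lower bounds for opaque protocols, a class that contains \speap{}. In this sense a heap is easier to distribute than a hash table.
\end{enumerate}

\section{Preliminaries}

We need two standard tools, whose constructions are recalled in Appendix~\ref{app:tools}. An \emph{item} has $O(\log n)$ bits.

\begin{lemma}[\cite{Bat68,BS78,Lei92}]\label{lem:net}
Let every node hold at most $s$ items, where $s\ge1$ is polynomial in $n$. Each of the following tasks can be solved deterministically in $O(\log^2 n)$ rounds with congestion $O(s)$.
\begin{enumerate}
\item[(i)] Sort the items, so that each node holds at most $s$ of them and knows their ranks.
\item[(ii)] Given one number per node, tell each node its prefix sum and the total.
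\item[(iii)] Let each node fetch up to $s$ sorted items by rank, if no rank is requested twice.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{PP91,DP92}]\label{lem:block}
Let $B=nL$. A set whose size is a multiple of $B$ and polynomial in $n$ can be stored evenly over the nodes as a \emph{block heap}. Inserting $B$ elements, and removing the $B$ smallest elements, each take $O(\log^3 n)$ rounds with congestion $O(L)$, deterministically.
\end{lemma}

\section{Merging Private Heaps}\label{sec:merge}

Our approach is to give each job a few elements and let it run on a private heap. In general the outcomes do not fit together. Let the shared heap be $\{10,14,20\}$. Job $v$ receives $\{10,14\}$, deletes $10$, inserts $15$, deletes $14$ and terminates. Job $w$ receives $\{20\}$ and deletes it. No interleaving is legal, since $w$ must wait for $14$ to disappear, and by then $15$ is present. The conflict vanishes if a third job deletes $15$, although that job may leave new elements in turn. This section shows that such leftovers are the only obstacle.

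\subsection{Fragments and Plans}

A \emph{run} of a job on a set $X$ is a sequence of consecutive operations of the job, executed on a private heap with initial contents $X$, in which no \del{} finds that heap empty.

Consider a run that deletes at least one element, and let $p$ be the largest element it deletes. The \emph{head} of the run is the prefix that ends with the deletion of $p$. The rest is the \emph{tail}. We call a head $F$ a \emph{fragment} and write
\begin{itemize}
\item[-] $\lev(F)$ for $p$,
\item[-] $\In(F)$ for the set of elements of $X$ that $F$ deletes, and
\item[-] $\Out(F)$ for the set of elements that $F$ inserts and does not delete.
\end{itemize}

\begin{lemma}\label{lem:split}
Let $F$ be the head of a run. All elements in the private heap at the end of $F$, in particular those of $\Out(F)$, are larger than $\lev(F)$ and stay there until the run ends. The tail is also a run on the empty set, and it deletes only elements smaller than $\lev(F)$.
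\end{lemma}

\begin{proof}
The last operation of $F$ removes $\lev(F)$ as the minimum, so all remaining elements are larger. By the choice of $\lev(F)$, the tail deletes only smaller elements. It therefore deletes none of the remaining ones, and removing them beforehand changes no result.
\end{proof}

\begin{definition}[Plan]
A \emph{plan} for a heap $H$ is a sequence $F_1,\dots,F_r$ of fragments of distinct jobs, each starting at the current state of its job, such that the sets
\[
P_0=H,\qquad P_j=(P_{j-1}\setminus \In(F_j))\cup \Out(F_j)
\]
satisfy $\In(F_j)\subseteq P_{j-1}$ for all $j$. The set $P_r$ is the \emph{pool} of the plan.
\end{definition}

Keys are distinct, so an element enters the pool at most once and is deleted by at most one operation of the plan. A plan only records who deletes what. Executing its fragments in the order $F_1,\dots,F_r$ is usually not legal.

\subsection{Merging Heads}

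For a threshold $\theta$, let $F|_\theta$ be the longest prefix of $F$ that deletes no element larger than $\theta$.

\begin{lemma}\label{lem:heads}
Let $F_1,\dots,F_r$ be a plan for $H$ whose pool contains no element $\le\theta$. Then $F_1|_\theta,\dots,F_r|_\theta$ have an interleaving that is legal from $H$ and leaves no element $\le\theta$ in the heap.
\end{lemma}

\begin{proof}
We extend a legal history on one shared heap, an operation at a time. Call $F$ \emph{open} if $F|_\theta$ has operations that are not yet scheduled. If the next operation of an open fragment is an \ins{}, we schedule it. Otherwise every open fragment is at a \del{}, and we call the element recorded for that operation its \emph{next result}. We claim that in this situation:
\begin{quote}
$(*)$ If the shared heap contains an element $z\le\theta$, then some open fragment has a next result $\le z$.
\end{quote}
The element $z$ belongs to $H$ or was inserted by a fragment, and it is not in the pool. So some fragment $F$ deletes it, and this deletion is not yet scheduled. Either $z\in\In(F)$, or $F$ inserted $z$ by an operation that is already scheduled. In both cases $z$ lies in the private heap of $F$ from the current position of $F$ up to the deletion of $z$. All deletions of $F$ in this stretch therefore return elements $\le z\le\theta$. Hence the stretch belongs to $F|_\theta$, the fragment $F$ is open, and its next result is at most $z$. This proves $(*)$.

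If there are open fragments, let $F$ be the one with the smallest next result $y$. Note that $y\le\theta$. We show that $y$ is in the shared heap. No other operation deletes $y$, so this is clear if $y\in H$ or if $F$ inserted $y$ itself. Otherwise $y\in\Out(F')$ for another fragment $F'$. By Lemma~\ref{lem:split} we have $\lev(F')<y\le\theta$, and so $F'|_\theta=F'$. If $F'$ were open, its next result would be at most $\lev(F')<y$, contrary to the choice of $y$. Thus all of $F'$ is scheduled, including the insertion of $y$.

By $(*)$, the shared heap contains nothing smaller than $y$. So we can legally schedule the deletion of $y$. Eventually no fragment is open, and then $(*)$ shows that no element $\le\theta$ remains.
\end{proof}

\subsection{Merging Tails}

Heads were merged from small keys to large ones. Tails are merged in the opposite direction, and they may leave arbitrary elements behind.

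\begin{lemma}\label{lem:tails}
Let $\rho_1,\dots,\rho_r$ be runs of distinct jobs on the empty set that delete only elements $\le\theta$. They have an interleaving that is legal from any heap whose elements are all larger than $\theta$.
\end{lemma}

\begin{proof}
Label each operation with the largest element that its run deletes at or after this operation, or with $0$ if there is none. Labels do not increase along a run, and two runs share no label except $0$. Order all operations by decreasing label, keeping the order within each run.

Consider a \del{} of $\rho_i$ with recorded result $y$ and label $\ell$, so that $y\le\ell\le\theta$. Assume that the history before it is legal. Then the shared heap is the union of its initial elements, which exceed $\theta$, and the current private heaps of the runs. The minimum of the private heap of $\rho_i$ is $y$.

Any other run $\rho_j$ has executed exactly its operations with labels larger than $\ell$. If there are none, its private heap is empty. Otherwise let the last of them have label $\ell'>\ell$. All later operations of $\rho_j$ have smaller labels, so this operation is the deletion of $\ell'$. After it, the private heap of $\rho_j$ contains only elements larger than $\ell'>y$. Hence $y$ is the minimum of the shared heap.
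\end{proof}

\section{Scheduling a Batch}\label{sec:sched}

In this section each node has one job of length $L$, and the heap $H$ initially has at least $2nL$ elements. At least $nL$ elements are then present at all times. Section~\ref{sec:speap} removes this assumption.

In a \emph{deal}, some jobs receive disjoint \emph{bundles} of at most $L$ elements each and are simulated on them. To \emph{commit} a simulated operation is to make it final, both in the job and in $H$. We prove the following theorem.

\begin{theorem}\label{thm:sched}
\sched{} computes complete executions of all $n$ jobs that have an interleaving which is legal from $H$. It uses $O(\log^2U\,\log^2(2L)\,\log n)$ deals. If $U$ and $L$ are polynomial in $n$ and each node initially holds $O(L)$ elements of $H$, it takes $O(\log^5 n\,\log^2(2L))$ rounds with congestion $O(L)$ and $O(\log n)$ bit messages.
\end{theorem}

\sched{} works in \emph{epochs}. An epoch looks for a plan and a threshold $\theta$ with two properties: the pool has no element $\le\theta$, and many jobs in the plan terminate without deleting anything larger than $\theta$. The first property is easy for small thresholds and the second for large ones. For any given threshold, a procedure \probe{} extends the plan so that \emph{one} of the two holds. Later extensions destroy neither property. A binary search therefore finds a threshold with both, and Section~\ref{sec:merge} lets us finish those jobs.

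Algorithm~\ref{alg:sched} summarizes an epoch. We set
\[
h=\lceil\log L\rceil+1,\qquad c=(\log U+2)\,h .
\]

\begin{algorithm}[ht]
\caption{One epoch of \sched{}}\label{alg:sched}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\State Commit the \ins{} operations of each job up to its next \del{} or its end
\State $k\gets$ number of unfinished jobs
\If{$k<4c$} run these jobs one at a time and stop \EndIf
\State $g\gets4\lfloor k/(4c)\rfloor$, and start with the empty plan
\Statex \textbf{Phase 2}
\State $a\gets0$, $b\gets U$, $W\gets\probe(U)$
\While{$b-a>1$}
  \State $\mu\gets(a+b)/2$
  \If{$\probe(\mu)$ returns a set $W'$ of jobs} $b\gets\mu$, $W\gets W'$
  \Else{} $a\gets\mu$
  \EndIf
\EndWhile
\State $\probe(b)$
\Statex \textbf{Phase 3}
\State Commit $F|_b$ for every fragment $F$ of the plan
\State Commit the tails of the jobs in $W$
\end{algorithmic}
\end{algorithm}

\subsection{Phase 1: Preparing the Jobs}

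The leading \ins{} operations of the jobs are legal in any order. After they are committed, each of the $k$ unfinished jobs is at a \del{}.

If $k<4c$, we finish these jobs with one deal each. A job receives the $L$ smallest elements of the heap, runs to its end and returns its private heap. This is legal, because one of those $L$ elements is still present before each of its deletions.

Otherwise $g$ is a positive multiple of $4$ with
\begin{equation}\label{eq:g}
k/(2c)\le g\le k/c .
\end{equation}
An unfinished job is \emph{fresh} until it receives a bundle in the current epoch. Each deal of Phase~2 uses at most $g$ fresh jobs, so there are enough of them for $c$ deals.

\subsection{Phase 2a: Probing a Threshold}

$\probe(\mu)$ is shown in Algorithm~\ref{alg:probe}. It tries to find a deleting job for every pool element $\le\mu$. A simulated job \emph{stalls} if its next operation is a \del{} and its private heap contains no element $\le\mu$.

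\begin{algorithm}[ht]
\caption{$\probe(\mu)$}\label{alg:probe}
\begin{algorithmic}[1]
\Loop
  \State $N\gets$ number of pool elements $\le\mu$
  \If{$N\le g$}
    \State Give each of them to its own fresh job, which executes a single \del{}
    \State Append these $N$ fragments to the plan and \Return \textsc{cleared}
  \EndIf
  \State Split the $\min\{N,gL\}$ smallest pool elements into $g$ bundles, as evenly as possible
  \State Run a separate fresh job on each bundle until it terminates or stalls
  \If{at least $g/4$ jobs terminate}
    \State Append the heads of their runs to the plan and \Return the set of these jobs
  \EndIf
  \State Append the heads of the stalled runs to the plan \label{line:stalled}
\EndLoop
\end{algorithmic}
\end{algorithm}

A run whose head is not appended is discarded, and its bundle stays in the pool. Bundles are nonempty and fresh jobs are at a \del{}, so every run has a head. The bundles of a deal are disjoint subsets of the pool, so the heads can be appended in any order.

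\begin{lemma}\label{lem:probe}
$\probe(\mu)$ returns after at most $h$ deals, and the following holds.
\begin{enumerate}
\item[(i)] If it returns \textsc{cleared}, the pool contains no element $\le\mu$.
\item[(ii)] Otherwise it returns at least $g/4$ jobs. Each has a terminating run that deletes only elements $\le\mu$ and whose head is in the plan.
\item[(iii)] If the pool contains no element $\le a$ before the call, the same holds afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
A fragment that consists of one \del{} inserts nothing, which gives (i). Statement (ii) follows from the definition of stalling. Every appended fragment $F$ begins by deleting a pool element. Under the assumption of (iii) this gives $\lev(F)>a$, and by Lemma~\ref{lem:split} the elements of $\Out(F)$ are larger still. This proves (iii).

It remains to count the deals. A job with a bundle of $L$ elements cannot stall, as it has made at most $L-1$ deletions before any \del{}. So an iteration that reaches Line~\ref{line:stalled} has $g<N<gL$. It deals out all $N$ elements, in bundles of size at most $\lceil N/g\rceil\le 2N/g$.

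Consider a stalled run. Its final private heap has no element $\le\mu$. By Lemma~\ref{lem:split}, the same is true at the end of its head $F$. Hence $\In(F)$ is the whole bundle and $\Out(F)$ has no element $\le\mu$. After Line~\ref{line:stalled}, the only pool elements $\le\mu$ are therefore those in the bundles of terminated jobs. There are fewer than $(g/4)(2N/g)=N/2$ of them. Thus Line~\ref{line:stalled} is reached at most $\lceil\log L\rceil$ times.
\end{proof}

\subsection{Phase 2b: Searching for the Threshold}

A probe that returns a set of jobs may add up to $gL$ elements to the pool, many of them below $\mu$. We make no attempt to control their number. Progress is measured by the length of the interval $(a,b]$ alone.

\begin{lemma}\label{lem:search}
Phase~2 uses at most $c$ deals. At its end the pool contains no element $\le b$, and $|W|\ge k/(8c)$. Every job in $W$ has a terminating run that deletes only elements $\le b$ and whose head is in the plan.
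\end{lemma}

\begin{proof}
There are $\log U+2$ probes and hence at most $c$ deals. In the first probe $N=|H|\ge nL>gL$. All bundles then have $L$ elements, all $g$ jobs terminate, and a set $W$ is returned.

From then on we maintain two invariants: the pool has no element $\le a$, and $W$ satisfies Lemma~\ref{lem:probe}(ii) with $\mu=b$. If a probe returns \textsc{cleared}, the first invariant holds for the new $a$ by (i), and the second persists because fragments are never removed from the plan. If it returns a set, the second holds for the new $b$ and $W$ by (ii), and the first persists by (iii).

The loop ends with $b=a+1$. Keys are distinct integers, so at most one pool element is $\le b$, and the last probe returns \textsc{cleared}. Finally $|W|\ge g/4\ge k/(8c)$ by~\eqref{eq:g}.
\end{proof}

\subsection{Phase 3: Committing}

A job with a fragment $F$ in the plan moves to its state after $F|_b$, and a job in $W$ continues to its end. All other simulated operations are discarded.

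\begin{lemma}\label{lem:commit}
The operations committed in Phase~3 have an interleaving that is legal from the heap $H$ left by Phase~1. All jobs in $W$ finish. The new heap consists of the elements $>b$ of $H$, the elements $>b$ inserted by the prefixes $F|_b$, and the elements that the tails of $W$ insert and do not delete.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:search}, we can apply Lemma~\ref{lem:heads} with $\theta=b$. This gives a legal interleaving of the prefixes $F|_b$ that deletes no element $>b$ and leaves no element $\le b$. For a job in $W$ we have $\lev(F)\le b$, so its whole head is executed. By Lemma~\ref{lem:split}, its tail is a run on the empty set that deletes only elements $\le b$. Lemma~\ref{lem:tails} gives an interleaving of these tails that we can append legally. The description of the new heap follows.
\end{proof}

The nodes never compute this interleaving. They already know the results of their own operations and their contributions to the new heap.

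\begin{proof}[Proof of Theorem~\ref{thm:sched}]
Concatenating the histories of the phases of all epochs gives a legal history. Every epoch except the last reduces the number of unfinished jobs from $k$ to at most $(1-1/(8c))k$. So there are $O(c\log n)$ epochs. The last uses fewer than $4c$ deals and the others at most $c$ each. The total is $O(c^2\log n)$, as claimed.

We turn to the implementation. The committed and planned operations of a job insert at most $L$ elements in total. So both $H$ and the pool always have $O(nL)$ elements. We store them separately, each sorted with $O(L)$ elements per node. A fragment, its tail and the saved states are kept at the node of their job.

For a deal, the nodes compute $N$ and number the fresh jobs by Lemma~\ref{lem:net}(ii). Each chosen job computes the interval of ranks that forms its bundle and fetches these elements, which their previous holders drop. After the simulation, the nodes count the terminated jobs. A node whose head is appended then contributes its private heap at the end of the head, which has at most $2L$ elements. A node whose run is discarded contributes its original bundle. One sort yields the new pool. The deals of the last epoch work in the same way.

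Phases~1 and~3 update $H$ by local additions and removals, followed by one sort (Lemma~\ref{lem:commit}). Thus each deal and each update of $H$ needs $O(1)$ applications of Lemma~\ref{lem:net} with $s=O(L)$. Since $c=O(\log n\,\log(2L))$, the number of rounds is $O(c^2\log^3 n)=O(\log^5 n\,\log^2(2L))$.
\end{proof}

\section{Dependent Operations}\label{sec:speap}

\subsection{Protocol SPEAP}

\speap{} has a parameter $L$, polynomial in $n$, and accepts jobs of length at most $L$. Let $B=nL$. Between batches, the elements are stored in a block heap (Lemma~\ref{lem:block}) and in an evenly distributed \emph{remainder} of fewer than $B$ elements. We reserve the $2B$ largest keys for \emph{dummies}, enlarging $U$ if necessary. A job that deletes a dummy is given the result $\bot$.

The nodes repeat Algorithm~\ref{alg:speap}. To run it asynchronously we use Awerbuch's $\alpha$-synchronizer~\cite{Awe85}. Messages carry their round number modulo $3$. In each round, a node tells every neighbor how many messages to expect, and it proceeds once it has received all messages of that round.

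\begin{algorithm}[ht]
\caption{One batch of \speap{}}\label{alg:speap}
\begin{algorithmic}[1]
\State Each node takes the longest prefix of its waiting jobs with total length at most $L$, and concatenates them into one (possibly empty) job \label{line:take}
\State Form $H$ from the remainder, $2B$ dummies and, if the block heap is not empty, its $B$ smallest elements
\State Run \sched{} on $H$
\State Drop the dummies, insert full blocks of the other elements into the block heap, and spread the rest evenly as the new remainder
\State Report the outputs of the jobs
\end{algorithmic}
\end{algorithm}

\subsection{Results}

\begin{theorem}\label{thm:speap}
In the model of Section~\ref{sec:model}, let $L$ be polynomial in $n$. There is a bound $T=O(\log^5 n\,\log^2(2L))$ such that \speap{} is a deterministic distributed heap with the following properties.
\begin{enumerate}
\item It is linearizable for jobs.
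\item A batch takes at most $T$ rounds. If each node submits jobs of total length at most $L$ in any $T$ consecutive rounds, every job reports within $2T$ rounds.
\item The congestion is $O(L)$, and messages have $O(\log n)$ bits.
\item If the heap holds $m$ elements between two batches, each node stores at most $\lceil m/n\rceil$ of them.
\end{enumerate}
\end{theorem}

We prove the theorem in two lemmas.

\begin{lemma}
\speap{} is linearizable for jobs.
\end{lemma}

\begin{proof}
The set $H$ has at least $2nL$ elements, so Theorem~\ref{thm:sched} gives a history of the batch that is legal from $H$. We check that it is legal for the real heap when dummies are read as $\bot$.

If $H$ contains all stored elements, a dummy is returned exactly when no real element is present. Otherwise $H$ contains $B$ real elements that are smaller than every element left in the block heap. A batch has at most $B$ deletions, so one of these elements is present before each of them. Every result is then a real element and the minimum of the entire heap.

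Now concatenate the histories of the batches, up to the last batch in which some job has reported. This gives property~(1) of Definition~\ref{def:lin}. The jobs of one node appear in the order of submission. Finally, \sched{} begins by counting the unfinished jobs of all nodes. So when a job of some batch reports, every node has already executed Line~\ref{line:take} of that batch. A job submitted afterwards belongs to a later batch, which gives property~(2).
\end{proof}

\begin{lemma}
\speap{} satisfies statements 2--4 of Theorem~\ref{thm:speap}.
\end{lemma}

\begin{proof}
Each node holds $O(L)$ elements of $H$, and fewer than $3B$ real elements are left after \sched{}. So a batch makes $O(1)$ block heap operations. The bounds on time, congestion and message size follow from Theorem~\ref{thm:sched} and Lemmas~\ref{lem:net} and~\ref{lem:block}. Under the assumption on submissions, induction shows that each batch takes all waiting jobs. A job thus reports at the end of the first batch that starts after its submission. Both the block heap and the remainder are spread evenly, which gives statement~4.
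\end{proof}

\begin{corollary}\label{cor:rate}
In the same model, let $\Lambda\ge1$ be an integer that is polynomial in $n$. With congestion $\widetilde O(\Lambda)$, \speap{} serves $\Lambda$ requests per node and round with latency $O(\log^7 n)$. With the same congestion, it executes one job of polynomial length $K$ per node in $K/\Lambda+O(\log^7 n)$ rounds.
\end{corollary}

\begin{proof}
Let $T^*=C\log^7 n$ and $L=\Lambda T^*$. For a sufficiently large constant $C$ we have $T\le T^*$, because $\log L=O(\log n+\log C)$. This gives the first statement. For the second, cut each job into pieces of $L$ operations, each starting from the state in which the previous piece ended. They are executed in $\lceil K/L\rceil$ consecutive batches.
\end{proof}

The congestion is optimal up to polylogarithmic factors, since a node that deletes $\Lambda$ foreign elements per round has to receive them.

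\section{Hash Tables and Pairs of Heaps}\label{sec:lower}

Rollback and the choice of the interleaving are available for any shared object. We now show that they do not suffice in general. Jobs and legal histories for other objects are defined as for a heap. Of a hash table we only use that entries can be written and read.

A \emph{handover} in a history is a pair $(o,o')$ of operations of different jobs, where $o$ stores a value and $o'$ returns it. A \emph{chain} is a sequence of handovers $(o_1,o_1'),\dots,(o_d,o_d')$ in which $o_i'$ precedes $o_{i+1}$ in the same job for all $i<d$. The \emph{depth} of the history is the largest length $d$ of a chain.

Call a protocol \emph{opaque} if it simulates each job only at the job's own node and treats stored values as tokens, in the following sense. A token is created when a simulation issues the storing operation. It may be inspected, copied and forwarded. It must reach a node before the job of that node can be simulated past an operation that returns it, and the committed history uses the tokens of the committed simulations. Each handover of a chain then costs a round. So an opaque protocol needs at least as many rounds as the depth of its history, even on a complete network with unlimited bandwidth.

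\speap{} is opaque. The deletion in any of its handovers is simulated in a deal that comes after the insertion, so the depth of a batch is at most the number of deals. Hence any $n$ jobs of polynomial length on \emph{one} heap with polynomially many priorities have a complete legal history of depth $O(\log^5 n)$.

\begin{theorem}\label{thm:lower}
Let $k\ge2$. In each of the following cases there are $k$ jobs for which every complete legal history has depth at least $k-1$:
\begin{enumerate}
\item[(i)] jobs of length $k^2$ on a hash table with $k$ entries;
\item[(ii)] jobs of length $4k^3$ on two heaps with $k^2$ priorities.
\end{enumerate}
For $n$ jobs of length $L$, opaque protocols therefore need $\Omega(\min\{n,L^{1/2}\})$ rounds on a hash table and $\Omega(\min\{n,L^{1/3}\})$ rounds on two heaps with $n^2$ priorities.
\end{theorem}

\begin{proof}
The objects are initially empty. Each job $v\in\{1,\dots,k\}$ has a counter $d$, initially $0$, and tags every value it stores with $v$ and the current $d$. When it obtains a value with counter tag $x$ from another job, it sets $d\gets\max\{d,\min\{x+1,k-1\}\}$. By induction, a job with counter $d>0$ has executed the last operation of a chain of length at least $d$.

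Each job performs $k$ iterations. In case (i), an iteration reads the entries of all other jobs and then writes the job's own entry. In case (ii), it performs one \del{} on each of the heaps $A$ and $A'$. It then inserts $k^2$ elements with priority $(-d,v)$ into $A$, and $k^2$ elements with priority $(-d,-v)$ into $A'$. Priorities are compared lexicographically.

Fix a complete legal history. For $r=1,\dots,k$, let $v_r$ be the first job outside $\{v_1,\dots,v_{r-1}\}$ to complete its $r$-th iteration, and let $t_r$ be the time at which it does. For $r\ge2$, the choice of $v_{r-1}$ implies that $v_r$ has not completed iteration $r-1$ at time $t_{r-1}$. So $v_r$ executes all of iteration $r$ after $t_{r-1}$.

We show by induction that the counter of $v_r$ is at least $r-1$ at time $t_r$. This is trivial for $r=1$. Let $r\ge2$, and let $d'\ge r-2$ be the counter of $v_{r-1}$ at time $t_{r-1}$.

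In case (i), the job $v_r$ reads a tag of at least $d'$ from the entry of $v_{r-1}$, and the claim follows.

In case (ii), suppose first that $v_r>v_{r-1}$. Fewer than $k^2$ deletions from $A$ precede any given one. So when $v_r$ deletes from $A$ in iteration $r$, an element of priority $(-d',v_{r-1})$ is present. The element that $v_r$ obtains therefore has a counter tag larger than $d'$, or it has tag $d'$ and comes from a job $w\le v_{r-1}<v_r$. In the first case the counter of $v_r$ is afterwards at least $d'+1$, whoever inserted the element. In the second case it is at least $\min\{d'+1,k-1\}$. Both values are at least $r-1$. If $v_r<v_{r-1}$, the same argument applies to $A'$.

For $r=k$ we obtain a chain of length $k-1$. The round bounds follow by choosing the largest $k\le n$ for which the jobs have length at most $L$.
\end{proof}

\section{Conclusion}

With polynomially many priorities, one heap cannot force concurrent jobs into a long conversation. There is always an interleaving of polylogarithmic depth, and \speap{} finds its outcome with congestion linear in the job length. Two heaps can already force polynomial depth.

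We have not optimized the exponent, and we do not know whether the $O(\log n)$ latency of \textsc{Seap} is attainable for dependent operations. Our binary search uses that keys are short integers, and it is open whether polylogarithmic depth can be achieved independently of $U$. It would also be interesting to know on which side a FIFO queue lies, or a heap in which a job may change the priorities of its own elements.

\begin{thebibliography}{WGTT15}

\bibitem[AGK94]{AGK94} M.~J. Atallah, M.~T. Goodrich, and S.~R. Kosaraju. Parallel algorithms for evaluating sequences of set-manipulation operations. \emph{J. ACM}, 41(6), 1994.

\bibitem[AW94]{AW94} H.~Attiya and J.~L. Welch. Sequential consistency versus linearizability. \emph{ACM Trans. Comput. Syst.}, 12(2), 1994.

\bibitem[Awe85]{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.

\bibitem[Bat68]{Bat68} K.~E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.

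\bibitem[BHBT25]{BHBT25} S.~Baldwin, C.~Hausman, M.~Bakr, and E.~Talmage. Relaxation for efficient asynchronous queues. arXiv:2503.02164, 2025.

\bibitem[BS78]{BS78} G.~Baudet and D.~Stevenson. Optimal sorting algorithms for parallel computers. \emph{IEEE Trans. Computers}, 27(1), 1978.

\bibitem[DP92]{DP92} N.~Deo and S.~Prasad. Parallel heap: An optimal parallel priority queue. \emph{J. Supercomputing}, 6(1), 1992.

\bibitem[FS19]{FS19} M.~Feldmann and C.~Scheideler. Skeap \& Seap: Scalable distributed priority queues for constant and arbitrary priorities. In \emph{SPAA}, 2019. arXiv:1805.03472.

\bibitem[FSS18]{FSS18} M.~Feldmann, C.~Scheideler, and A.~Setzer. Skueue: A scalable and sequentially consistent distributed queue. In \emph{IPDPS}, 2018.

\bibitem[HHH$^+$15]{HHH15} A.~Haas, T.~A. Henzinger, A.~Holzer, C.~M. Kirsch, M.~Lippautz, H.~Payer, A.~Sezgin, A.~Sokolova, and H.~Veith. Local linearizability. arXiv:1502.07118, 2015.

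\bibitem[HW90]{HW90} M.~Herlihy and J.~M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM Trans. Program. Lang. Syst.}, 12(3), 1990.

\bibitem[Jef85]{Jef85} D.~R. Jefferson. Virtual time. \emph{ACM Trans. Program. Lang. Syst.}, 7(3), 1985.

\bibitem[KZ93]{KZ93} R.~M. Karp and Y.~Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. \emph{J. ACM}, 40(3), 1993.

\bibitem[Lei92]{Lei92} F.~T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\bibitem[PP91]{PP91} M.~C. Pinotti and G.~Pucci. Parallel priority queues. \emph{Inf. Process. Lett.}, 40(1), 1991.

\bibitem[San98]{San98} P.~Sanders. Randomized priority queues for fast parallel access. \emph{J. Parallel Distrib. Comput.}, 49(1), 1998.

\bibitem[Sez15]{Sez15} A.~Sezgin. Sequential consistency and concurrent data structures. arXiv:1506.04910, 2015.

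\bibitem[WGTT15]{WGTT15} M.~Wimmer, J.~Gruber, J.~L. Tr\"aff, and P.~Tsigas. The lock-free $k$-LSM relaxed priority queue. arXiv:1503.05698, 2015.

\bibitem[WS25]{WS25} M.~Williams and P.~Sanders. Engineering MultiQueues: Fast relaxed concurrent priority queues. arXiv:2504.11652, 2025.

\end{thebibliography}

\appendix

\section{Network Primitives and Block Heaps}\label{app:tools}

\paragraph{Lemma~\ref{lem:net}.}
A hypercube algorithm is \emph{normal} if each step uses one dimension and consecutive steps use consecutive dimensions. The de Bruijn network simulates normal algorithms with constant slowdown~\cite[Chapter~3]{Lei92}. Prefix computations for an associative operator are normal with $O(\log n)$ steps, which gives (ii).

Bitonic sorting~\cite{Bat68} is normal with $O(\log^2 n)$ steps. For (i), pad every node to $s$ items. Then replace each comparator by an operation that merges two lists and splits the result into its lower and upper half~\cite{BS78}.

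For (iii), each node creates $s$ request records, some of which may be blank. Sort items and requests together by rank, with an item ahead of the request for it. Each request copies the item before it; one prefix computation handles the boundaries between nodes. Sorting the requests by their origin returns them.

\paragraph{Lemma~\ref{lem:block}.}
A block heap is a binary tree of heap shape in which every vertex holds $B$ elements, all smaller than the elements of its children. Every network node stores $L$ elements of each block and knows the number of blocks. Splitting the union of two blocks into a lower and an upper half takes $O(1)$ applications of Lemma~\ref{lem:net}.

To insert a block, carry it from the root to the new leaf. At each vertex on the way, leave the lower half of the union and carry on with the upper half.

To remove the smallest $B$ elements, take the root block and replace it by the block of the last leaf. Of the two children, let $Z$ be the one with the larger maximum and $Y$ the other. Store the upper half of their union in $Z$. Combine the lower half with the root block, keep the lower half of this union in the root, put the upper half in $Y$, and continue at $Y$. A vertex with only one child needs a single split.

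Both operations use $O(\log n)$ splits, and hence $O(\log^3 n)$ rounds with congestion $O(L)$.

\end{document}
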